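# Order-optimal Delay in Velocity Tracking for Differential Drive Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential drive robot is often handed velocity commands that were computed for a holonomic robot. We ask how far it must trail that holonomic robot when the commands are unpredictable and have speed at most $V$. The delay of a controller is the worst-case long-run distance between the two robots, divided by $V$. For non-slipping wheels with bounded torques and speeds, we determine the least delay up to absolute constant factors, for all values of the parameters. Without a speed limit it is of order $\min\{V/\beta,1/\sqrt\alpha\}$, where $\beta$ and $\alpha$ are the largest linear and angular accelerations. If the robot must come to rest when the commands stop, the minimum becomes a maximum. With a speed limit $v_m$, the law changes form at $V=2v_m/\pi$. When the inputs are the wheel speeds, we find the least delay exactly.

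## 1. Introduction

Coordination algorithms, motion planners and human operators commonly treat a mobile robot as a point whose planar velocity can be assigned at will. A differential drive robot cannot execute such commands exactly. It has no sideways velocity, and its motors have limited torque and speed. It therefore drifts away from the holonomic point that the commands describe.

Poonawala and Spong [1] set out to make the robot appear holonomic with as little delay as possible. For a constant command and bounded torques they found the time-optimal control. Their switching times show that changing the speed by $v_0$ and the heading by $\theta_0$, with zero angular velocity at both ends, takes time $(v_0^2/\beta^2+4|\theta_0|/\alpha)^{1/2}$. For commands that cannot be predicted, they proposed a heuristic with wheel speed inputs that aims to limit the drift in position. In this paper we ask for the least drift that any controller can guarantee against such commands. The formula above suggests that it is set by the slower of two actions, accelerating and turning. We show that, under torque limits alone, it is set by the faster one.

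The standard way to imitate a holonomic robot is to control a look-ahead point in front of the axle [2]. Glotfelter and Egerstedt [3] tune its distance by weighing precision against wheel effort. Murrieta-Cid et al. [4] and Ruiz et al. [5] study when a speed-limited robot can follow an omnidirectional evader at a constant or bounded distance, without torque limits. Without input limits, oscillating controls make the error arbitrarily small [6]. Chen et al. [7] compute worst-case tracking errors for a given model by solving a Hamilton–Jacobi equation numerically. Recent work on torque-limited robots [8] concerns rest-to-rest motion to a known goal. To our knowledge, the dependence of the least tracking error on the torque and speed limits has not been determined.

The contribution of this paper is a formula for the least long-run delay of a non-slipping robot under both limits, correct up to absolute constant factors (Theorem 9). We give the corresponding formula for controllers that come to rest when the commands stop (Theorem 10). The ratio of the two is unbounded, and the gain is realized by a robot that keeps driving or keeps spinning. For wheel speed inputs, we prove that the look-ahead method cannot be improved (Theorem 12).

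## 2. Preliminaries

This section describes the robot and two standard tools. We identify the plane with $\mathbb C$ and write $\langle a,c\rangle=\mathrm{Re}(\bar a c)$.

### 2.1 Differential Drive Robot

Let $p$ be the midpoint of the axle, $\theta$ the heading, $v$ the forward speed and $\omega$ the angular velocity. The wheels do not slip, so

$$\dot p=ve^{i\theta},\qquad \dot\theta=\omega. \tag{1}$$

If the wheels are $2b$ apart, their rim speeds are $v\pm b\omega$. A bound $v_m$ on both is equivalent to

$$|v|+b|\omega|\le v_m. \tag{2}$$

As in [1], wheel torques $u_1,u_2\in[-u_m,u_m]$ produce $\dot v=\beta(u_1+u_2)/(2u_m)$ and $\dot\omega=\alpha(u_1-u_2)/(2u_m)$. The torque limits are thus equivalent to

$$|\dot v|/\beta+|\dot\omega|/\alpha\le1. \tag{3}$$

The constants $b,\alpha,\beta$ are positive and finite. We allow $v_m=\infty$, in which case every fraction with $v_m$ in its denominator is zero.

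### 2.2 Look-ahead Point and Filter

The look-ahead point at distance $d>0$ is $q=p+de^{i\theta}$ [2]. Since $\dot q=(v+id\omega)e^{i\theta}$, it can be given any velocity. By the Cauchy–Schwarz inequality,

$$|v|+b|\omega|\le|\dot q|\sqrt{1+b^2/d^2}. \tag{4}$$

Let $\zeta$ be a $V$-Lipschitz curve and let $T>0$. The *filtered curve* $y$ solves $T\dot y=\zeta-y$ and starts at the same point as $\zeta$. Then $\dot y$ starts at zero and $T\ddot y=\dot\zeta-\dot y$. Hence

$$|\dot y|\le V,\qquad|\zeta-y|\le VT,\qquad|\ddot y|\le2V/T. \tag{5}$$

## 3. Problem Statement

Fix $V>0$. A *command* is a measurable function $\mathbf v_d:[0,\infty)\to\mathbb C$ with $|\mathbf v_d|\le V$. A holonomic robot would be at $z(t)=\int_0^t\mathbf v_d$. Our robot starts from $p=0$, $\theta=0$, and its *drift* is $|z-p|$. We consider two types of inputs:

1. *Torques.* The pair $(v,\omega)$ is Lipschitz, starts at zero, and satisfies (2) and (3).
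2. *Wheel speeds.* The pair $(v,\omega)$ is measurable and satisfies (2), with $v_m<\infty$.

A *controller* assigns such a trajectory to each command. It must be causal: commands that agree on $[0,t]$ give trajectories that agree on $[0,t]$. Its *delay* is

$$\frac1V\,\sup_{\mathbf v_d}\ \limsup_{t\to\infty}|z(t)-p(t)|.$$

A robot that reproduced every command exactly, but $\tau$ seconds late, would have delay $\tau$. A controller *settles* if $(v,\omega)\to0$ whenever the command is eventually zero.

Our goal is to find the infimum $\tau^*$ of the delay over all controllers, and the infimum $\tau^*_{\rm set}$ over those that settle. For $V<v_m$, the answers involve the times

$$\tau_\alpha=\frac1{\sqrt\alpha},\qquad\tau_\beta=\frac V\beta,\qquad\tau_0=\frac b{\sqrt{v_m^2-V^2}},\qquad\tau_1=\min\Big\{\frac b{v_m-V},\sqrt{\frac b\beta}\Big\}.$$

They also involve the positive zero $\tau_s$ of

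$$F(T)=\frac2\pi-\frac V{v_m}+\alpha T^2-\frac b{v_mT}-\frac{\tau_\beta^2}{T^2}. \tag{6}$$

This zero is unique because $F$ increases strictly from $-\infty$ to $\infty$ on $(0,\infty)$.

Informally, $F(T)$ is the speed margin of a robot that spins at rate $1/T$ and reverses twice per turn. The number $2/\pi$ is the mean of $|\cos\theta|$. The robot gains $\alpha T^2$ by lingering at useful headings. The last two terms are the wheel speed spent on spinning and the loss during reversals.

## 4. Torque Control

We first derive conditions that every controller must satisfy. We then construct three controllers.

### 4.1 Necessary conditions

Throughout this subsection we fix a controller whose delay is less than a finite number $\tau$. Lemmas 1 and 2 hold for both types of inputs.

**Lemma 1.** *There exist a command and a time $t_0$ such that every command agreeing with it on $[0,t_0]$ gives $|z-p|\le V\tau$ for all $t\ge t_0$.*

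*Proof.* Suppose not. Start from any command $\mathbf v_1$ and $t_1=0$. Given $\mathbf v_k$ and $t_k$, there is a command $\mathbf v_{k+1}$ that agrees with $\mathbf v_k$ on $[0,t_k+1]$ and has drift above $V\tau$ at some time $t_{k+1}\ge t_k+1$. Consider the command that equals $\mathbf v_k$ on $[0,t_k]$ for every $k$. By causality its drift exceeds $V\tau$ at $t_2,t_3,\dots$. The delay is then at least $\tau$, a contradiction. ∎

We call the commands in Lemma 1 *continuations*, and the times $t\ge t_0$ *late*. Changing a continuation after a late time $t_1$ gives another continuation, with the same trajectory up to $t_1$.

Let $\xi=e^{-i\theta}(z-p)$ be the position error in the frame of the robot. If $|m|=1$ and the command is $Vme^{i\theta(t_1)}$ after $t_1$, then (1) gives

$$\frac d{dt}\langle m,\xi\rangle=V\cos\big(\theta-\theta(t_1)\big)-v\,\mathrm{Re}\,m-\omega\langle m,i\xi\rangle. \tag{7}$$

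**Lemma 2.** *We have $V<v_m$ and $\tau\ge\tau_0$.*

*Proof.* We may assume $v_m<\infty$. Let $K$ be the closure of the set of values of $\xi$ at late times, over all continuations. It lies in the disc of radius $V\tau$. Given $|m|=1$, let $Q$ maximize $\langle m,\cdot\rangle$ on $K$. We claim that

$$v_m\max\big\{|\mathrm{Re}\,m|,\ |\langle m,iQ\rangle|/b\big\}\ge V. \tag{8}$$

Suppose that the left side equals $V-2\eta$ with $\eta>0$. Choose a continuation and a late time $t_1$ with $|\xi(t_1)-Q|\le\delta$, and apply the command in (7). By (2),
$$|v\,\mathrm{Re}\,m+\omega\langle m,iQ\rangle|\le V-2\eta.$$
At late times, $\omega$ and $\dot\xi$ are bounded uniformly over all continuations. Hence there is $h>0$ such that, for all small $\delta$, the right side of (7) is at least $\eta$ on $[t_1,t_1+h]$. For $\delta<\eta h$ we get $\langle m,\xi(t_1+h)\rangle>\langle m,Q\rangle$, which is impossible. This proves (8).

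Now let $P$ be a point of $K$ of largest modulus. If $\langle m,P\rangle\ge0$, then
$$\langle m,iQ\rangle^2=|Q|^2-\langle m,Q\rangle^2\le|P|^2-\langle m,P\rangle^2=\langle m,iP\rangle^2.$$
So (8) holds with $P$ in place of $Q$. That inequality is unchanged when $m$ is replaced by $-m$, so it holds for every unit $m$.

Take $m=ie^{ix}$ with $|x|<\gamma=\arcsin\min\{1,V/v_m\}$. Then $v_m|\mathrm{Re}\,m|<V$, and therefore $|\langle e^{ix},P\rangle|\ge bV/v_m$. In particular, $\langle e^{ix},P\rangle$ has constant sign on this interval. Averaging over $x$ and $-x$ gives $|\mathrm{Re}\,P|\cos x\ge bV/v_m$. Letting $x\to\gamma$, we obtain $\tau\cos\gamma\ge b/v_m$. Both statements follow. ∎

**Lemma 3.** *At every late time of every continuation,*

$$|v|\ge V-\sqrt{2\beta V\tau},\qquad|\omega|\ge\frac1{4\tau}-\alpha\tau. \tag{9}$$

*Moreover, $\tau\ge\tau_1/5$.*

*Proof.* Let $t_1$ be late. Choose a unit $m$ with $\langle m,z-p\rangle\ge0$ at $t_1$, and command $Vm$ from then on. For all $s\ge0$,
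$$V\tau\ge(V-|v(t_1)|)s-\beta s^2/2.$$
Maximizing over $s$ gives the first inequality.

Next, choose $m=\pm i$ with $\langle m,\xi(t_1)\rangle\ge0$, and apply the command in (7) instead. Let $\Theta=\int_{t_1}^{t_1+2\tau}|\omega|\,dt$. If $\Theta\le1/2$, integrating (7) gives $V\tau\ge2V\tau\cos(1/2)-V\tau/2$, which is false. Thus
$$1/2<\Theta\le2\tau|\omega(t_1)|+2\alpha\tau^2,$$
which gives the second inequality.

For the last statement we may assume $v_m<\infty$. By (2) and (3),
$$b/2<b\Theta\le2\tau\big(v_m-|v(t_1)|\big)+2\beta\tau^2.$$
On the continuation that equals $V$ after $t_0$, bounded drift forces $\limsup|v|\ge V$. Taking $t_1$ along this continuation, we get $(v_m-V)\tau+\beta\tau^2\ge b/4$. If $\tau<\tau_1/5$, the left side is less than $b/5+b/25<b/4$. ∎

**Remark.** By (9), a robot with $\tau<\tau_\beta/2$ never stops driving at late times. A robot with $\tau<\tau_\alpha/2$ never stops turning.

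The next bound uses one fixed command, so it holds even if the command is known in advance.

**Lemma 4.** *Let $\mu=\min\{\tau_\alpha,\tau_\beta\}/8$ and $\mathbf v_d(t)=V\cos(t/\mu)$. Every trajectory satisfying (3) has $\limsup|z-p|\ge V\mu/4$. Hence $\tau\ge\min\{\tau_\alpha,\tau_\beta\}/32$.*

*Proof.* Choose units with $\mu=V=1$. Then $z=\sin t$, $\alpha\le1/64$ and $\beta\le1/8$. Let $t_1=\pi/4+2\pi k$ for an integer $k\ge1$. It suffices to show that $|z-p|\le1/4$ cannot hold throughout $[t_1-\pi,t_1+\pi]$. Suppose that it does. All integrals below are over this interval.

Put $\varphi=1+\cos(t-t_1)$, $\omega_1=\omega(t_1)$ and $\psi=\ddot\varphi+i\omega_1\dot\varphi$. By (1),
$$\ddot p-i\omega\dot p=\dot ve^{i\theta}.$$
We multiply by $\varphi$ and integrate by parts. There are no boundary terms, so
$$\Big|\int\Big(\psi+i\frac d{dt}\big[(\omega-\omega_1)\varphi\big]\Big)p\,dt\Big|\le2\pi\beta.$$
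The modulus of the derivative has integral at most $\alpha\int(\varphi+|t-t_1||\dot\varphi|)\,dt=4\pi\alpha$. Since $|p|\le5/4$,
$$\Big|\int\psi p\,dt\Big|\le2\pi\beta+5\pi\alpha\le\frac{21\pi}{64}.$$

On the other hand, let $J=\pi\sqrt{(1+\omega_1^2)/2}$. Direct integration gives $|\int\psi z\,dt|=J$, and the Cauchy–Schwarz inequality gives $\int|\psi|\,dt\le2J$. Therefore
$$\Big|\int\psi p\,dt\Big|\ge\frac J2\ge\frac\pi{2\sqrt2}>\frac{21\pi}{64},$$
a contradiction. ∎

**Lemma 5.** *We have $\tau\ge\min\{\tau_\alpha,\tau_s\}/200$.*

*Proof.* We may assume $\tau<\tau_\alpha/32$. Lemma 4 then gives $x_0:=\tau_\beta/(32\tau)\le1$. We show that $F(200\tau)\ge0$.

*Case 1:* $v_m=\infty$. Then $F(200\tau)\ge2/\pi-(32/200)^2>0$.

*Case 2:* $v_m<\infty$. At late times (9) gives $|\omega|\ge1/(8\tau)$, and hence
$$|v|\le S:=v_m-\frac b{8\tau}.$$
By Lemma 2, $S\ge7v_m/8>V/2$.

Take the continuation that equals $V$ after $t_0$. Since $\omega$ has constant sign, one of $\pm\theta$ is increasing, and we call it $\sigma$. Consider a late interval in which $\sigma$ runs from one multiple of $2\pi$ to the next, say from $0$ to $2\pi$. Its duration $L$ is at most $16\pi\tau$.

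As a function of $\sigma$, the speed $v$ is $8\beta\tau$-Lipschitz. For $0\le x\le x_0$, its values at $\pi/2\pm x$ therefore differ by at most $V/2<S$. The function $S|\cos\sigma|-v\cos\sigma$ is nonnegative, and its values at these two points add up to at least $S\sin x$. Since $1-\cos x_0\ge x_0^2/3$,
$$\int_0^{2\pi}v\cos\sigma\,d\sigma\le4S-S(1-\cos x_0)\le4S-v_mx_0^2/4.$$

On the same interval $|\dot\sigma-2\pi/L|\le\alpha L$. The mean of $\mathrm{Re}\,\dot p$ thus satisfies
$$\frac1L\int v\cos\sigma\,dt\le\frac1{2\pi}\Big(4S-\frac{v_mx_0^2}4+v_m\alpha(16\pi\tau)^2\Big).$$
This holds on every such interval, and the drift is bounded. So the right side is at least $V$. Dividing by $v_m$,
$$\frac V{v_m}\le\frac2\pi+128\pi\alpha\tau^2-\frac b{4\pi v_m\tau}-\frac{\tau_\beta^2}{8192\pi\tau^2}.$$
Since $8192\pi<200^2$, comparison with (6) term by term gives $F(200\tau)\ge0$. ∎

### 4.2 Synthesis for a robot that settles

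In the rest of this section, $V<v_m$. The first controller combines the two tools of Section 2.2.

**Lemma 6.** *Some settling controller has delay at most $3T$, where $T=\max\{\tau_0,4\tau_\alpha,4\tau_\beta\}$.*

*Proof.* Let $y$ be the filtered curve of $z$, and let $d=VT$. Define the motion by
$$v+id\omega=e^{-i\theta}\dot y.$$
It starts at rest. By (4), $|v|+b|\omega|\le(V^2+b^2/T^2)^{1/2}\le v_m$. Also $|\omega|\le1/T$, so (5) gives $|\dot v+id\dot\omega|\le3V/T$. The left side of (3) is therefore at most $3/4+3/16$.

We have $p+de^{i\theta}=y+d$, so the drift is at most $VT+2d=3VT$. If the command is eventually zero, then $\dot y\to0$, and the robot settles. ∎

### 4.3 Synthesis with $v\neq0$

The second controller removes $\tau_\beta$ from the bound. The robot aims at a recent position of the holonomic robot and pursues it at constant or nearly constant speed. When it comes too close, it drives on and turns back. Following a slow reference by detours is a familiar idea for constant-speed vehicles [9], and keeping the heading on the target is classical pure pursuit.

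**Lemma 7.** *Some controller has delay at most $1080(\tau_0+\tau_1+\tau_\alpha)$.*

*Proof.* We choose parameters $\lambda,S,T$ in one of two ways.

*Case 1:* $v_m\ge2V$ or $\tau_1=b/(v_m-V)$. Take
$$\lambda=0,\qquad S=\min\Big\{2V,\frac{V+v_m}2\Big\},\qquad T=\max\Big\{\sqrt5\,\tau_\alpha,\frac{2b}{v_m-V}\Big\}.$$

*Case 2:* Otherwise, take
$$\lambda=b,\qquad S=v_m,\qquad T=\max\Big\{\tau_0,\sqrt{5/\alpha+5b/\beta}\Big\}.$$

Note that $b/(v_m-V)\le2\tau_0$ when $v_m\ge2V$. In both cases, then, $T\le4(\tau_0+\tau_1+\tau_\alpha)$. Also

$$V<S\le2V,\qquad\lambda\le ST,\qquad V\sqrt{1+\lambda^2/(ST)^2}<S. \tag{10}$$

Furthermore, every motion with

$$v=S-\lambda|\omega|,\qquad|\omega|\le1/T,\qquad|\dot\omega|\le5/T^2 \tag{11}$$

has $0\le v\le S$ and satisfies (2) and (3).

The robot first accelerates along a line to speed $S$. It then repeats a cycle of two phases, during which it obeys (11).

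*Aiming phase.* Let the cycle start at $t_1$, and put $a=z(t_1)$. The robot performs three steps.

1. It brings $\omega$ linearly to zero in time $T$.
2. It drives straight until $|a-p|\ge15ST$. This takes at most $30T$.
3. It turns through an angle $\phi\in[-2\pi,2\pi]$ in time $13T$, with a symmetric triangular profile of $\omega$.

The last step respects (11) because $4\pi<13$. During it the robot moves at most $13ST$. Hence $|a-p|\ge2ST$, and the argument of $a-p$ changes by an amount $\delta(\phi)\in(-\pi/2,\pi/2)$ that is continuous in $\phi$. The final bearing of $a$ relative to the heading is $\phi_0+\delta(\phi)-\phi$, for a fixed $\phi_0\in[-\pi,\pi]$. This changes sign on $[-2\pi,2\pi]$, and we take $\phi$ to be its least zero.

The phase thus ends at a time $t_2\le t_1+44T$ with $\omega=0$ and $a=p+\ell e^{i\theta}$, where $\ell\ge2ST$.

*Pursuit phase.* For $t\ge t_2$, let $y$ be the filtered curve of $z(t-t_2+t_1)$, and put $\chi=e^{-i\theta}\dot y$. Define the motion by
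$$\ell\omega=\mathrm{Im}\,\chi,\qquad v=S-\lambda|\omega|,\qquad\dot\ell=\mathrm{Re}\,\chi-v$$
until $\ell=ST$. These equations preserve $y=p+\ell e^{i\theta}$. The angular velocity is continuous at $t_2$ because $\dot y(t_2)=0$.

While $\ell\ge ST$ we have $|\omega|\le1/T$ and $|\dot\ell|\le2S$. By (5), $|\dot\chi|\le3S/T$. From $\ell\dot\omega=\mathrm{Im}\,\dot\chi-\dot\ell\omega$ we get $|\dot\omega|\le5/T^2$, so (11) holds. Moreover,
$$\dot\ell\le V\sqrt{1+\lambda^2/\ell^2}-S.$$
By (10) this is bounded above by a negative constant, so the phase ends. Each cycle lasts at least $14T$, so the motion is defined for all time.

*Drift.* During pursuit, $|z-y|\le44VT+VT\le45ST$. Every cycle therefore ends with drift at most $46ST$. In the next aiming phase the drift is at most $(46+88)ST$, and at its end $\ell\le(46+44)ST$. In the following pursuit phase $\ell$ decreases, so the drift is at most $135ST$. Since $S\le2V$, the delay is at most $270T$. ∎

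### 4.4 Synthesis with $\omega\ne0$

The third controller removes $\tau_\alpha$ from the bound. The robot spins, and drives forwards or backwards according to which way it faces. This principle is known to builders of combat robots as translational drift. To match Lemma 5, we need reversals whose loss is only of second order in their duration. We also need a small modulation of the spin.

**Lemma 8.** *If $200\tau_s\le\tau_\alpha$, then some controller has delay at most $54T$, where $T=200\tau_s$.*

*Proof.* Put
$$\epsilon=\frac{\alpha T^2}{50},\qquad h=\frac{4\tau_\beta}T,\qquad S=\min\Big\{2V,\ v_m-\frac{2b}T\Big\}.$$
From $F(\tau_s)=0$ and $\alpha\tau_s^2\le200^{-2}$ we get $b/(v_m\tau_s)+\tau_\beta^2/\tau_s^2<1$. Thus $\epsilon,h\le1/50$ and $S>0$.

*The motion.* The robot turns in place until $\omega=1/T$, and holds this rate until $\theta$ is a multiple of $2\pi$. We reset $\theta$ to zero at that moment, and let $s$ be the time elapsed since then, divided by $T$. Stage $k$ is the interval $I_k=[2\pi k,2\pi(k+1)]$ of values of $s$.

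For $k\ge1$, the controller selects a number $a_k=|a_k|e^{i\phi_k}$ with $|a_k|\le S$ at the start of stage $k-1$. We take $\phi_k=0$ if $a_k=0$. Define
$$w_k(s)=|a_k|\,\mathrm{sign}\cos(s-\phi_k)\quad\text{on }I_k,$$
and $w_k=0$ elsewhere. Let $\tilde w_k(s)$ be the mean of $w_k$ over $[s-h,s+h]$.

Choose $s_k\equiv\phi_k\pmod\pi$ with $[s_k-\pi/2,s_k+\pi/2]\subset I_k$. On these intervals define
$$f(s)=-\sin(s-s_k)\cos^2(s-s_k),$$
and let $f=0$ elsewhere. Then $f$ is continuously differentiable, with $|f|\le1$, $|f'|\le1$ and $|f''|\le3$ almost everywhere. The motion is
$$v=\sum_k\tilde w_k(s),\qquad\theta=s+\epsilon f(s).$$
During stage $k$ it uses only $a_{k-1},a_k,a_{k+1}$, which have already been selected. It satisfies (2) and (3), since
$$|v|\le S,\qquad|\omega|\le\frac2T,\qquad|\dot v|\le\frac S{hT}\le\frac\beta2,\qquad|\dot\omega|\le\frac{3\epsilon}{T^2}\le\frac\alpha2.$$

*Displacement due to one pulse.* The pulse $\tilde w_k$ contributes $\Delta_k=T\int\tilde w_ke^{i\theta}ds$ to $p$. Direct integration gives
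$$\int\tilde w_ke^{is}ds=\frac{4\sin h}h\,a_k,\qquad\int w_k\,ife^{is}ds=a_k\int_{-\pi/2}^{\pi/2}\sin^2x\cos^2x\,dx=\frac\pi8a_k.$$
Replacing $w_k$ by $\tilde w_k$ in the second integral is the same as averaging the 2-Lipschitz function $fe^{is}$. This changes the integral by at most $2\pi Sh$. Also $|e^{i\epsilon f}-1-i\epsilon f|\le\epsilon^2/2$. Therefore

$$\Delta_k=TGa_k+R_k,\qquad G=\frac{4\sin h}h+\frac{\pi\epsilon}8, \tag{12}$$

where $|R_k|\le\pi TS\epsilon(2h+\epsilon)\le\rho:=\pi TS\epsilon/16$.

*Speed margin.* We claim that
$$\eta:=TGS-\rho-2\pi VT>0.$$
We have $\eta=2\pi T(S\Gamma-V)$, where
$$\Gamma=\frac{2\sin h}{\pi h}+\frac\epsilon{32}\in\Big(\frac12,1\Big).$$
The claim is immediate if $S=2V$. Otherwise,
$$\frac{S\Gamma}{v_m}\ge\frac2\pi-\frac{h^2}{3\pi}+\frac{\alpha T^2}{1600}-\frac{2b}{v_mT}>\frac2\pi-\frac{\tau_\beta^2}{\tau_s^2}+\alpha\tau_s^2-\frac b{v_m\tau_s}=\frac V{v_m}.$$

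*Selection of the pulses.* For $k\ge1$, let $z_k$ be the value of $z$ at the start of stage $k-1$. Put $z_0=z_1$ and $R_{-1}=R_0=0$. Choose a positive integer $N\ge|z_1|/\eta$. Let $n_k=z_1/N$ for $k\le N$, and $n_k=0$ afterwards. Select $a_k$ by
$$TGa_k=z_k-z_{k-1}-R_{k-2}+n_k.$$
This rule is causal, because $R_{k-2}$ depends only on $a_1,\dots,a_{k-1}$. The right side has modulus at most $2\pi VT+\rho+\eta=TGS$, so $|a_k|\le S$.

For $k\ge N$, summing (12) gives
$$\sum_{j\le k}\Delta_j=z_k+R_{k-1}+R_k.$$
During stage $k$, the position $p$ differs from this sum only through the pulses $k-1$, $k$ and $k+1$. The difference is thus at most $6\pi ST$. Also $|z-z_k|\le4\pi VT$. The drift is therefore at most $16\pi VT+2\rho<54VT$. ∎

## 5. The Least Delay

We now combine the necessary conditions with the three controllers. All statements in this section concern torque inputs.

**Theorem 9.** *If $V\ge v_m$, then $\tau^*=\infty$. There are absolute constants $c,C>0$ such that, for all $b,\alpha,\beta>0$ and $0<V<v_m\le\infty$,*
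$$c\,\Lambda\le\tau^*\le C\Lambda,\qquad\Lambda=\frac b{\sqrt{v_m^2-V^2}}+\min\Big\{\frac b{v_m-V},\sqrt{\frac b\beta}\Big\}+\min\Big\{\frac1{\sqrt\alpha},\,\tau_s\Big\}.$$

*Proof.* The first statement follows from Lemma 2. Lemmas 2, 3 and 5 give $\Lambda\le206\tau$ for every $\tau>\tau^*$, which is the lower bound. If $200\tau_s\le\tau_\alpha$, the upper bound follows from Lemma 8. Otherwise $\tau_\alpha\le200\min\{\tau_\alpha,\tau_s\}$, and it follows from Lemma 7. ∎

**Theorem 10.** *Let $V<v_m\le\infty$ and $M=\max\{\tau_0,\tau_\alpha,\tau_\beta\}$. Then $M/2\le\tau^*_{\rm set}\le12M$.*

*Proof.* The upper bound follows from Lemma 6. Let a settling controller have delay less than $\tau$, and apply (9) to the continuation that is zero after $t_0$. Since $(v,\omega)\to0$, we get $\tau\ge\tau_\beta/2$ and $\tau\ge\tau_\alpha/2$. Lemma 2 gives $\tau\ge\tau_0$. ∎

The formula of Theorem 9 simplifies when the speed ratio $\nu=V/v_m$ is fixed. We write $\tau_\omega=b/v_m$, and use $\asymp$ for equality up to factors that depend only on $\nu$.

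**Corollary 11.** *We have*
$$\tau^*\asymp\begin{cases}\tau_\omega+\min\{\tau_\alpha,\tau_\beta\}&\text{if }0\le\nu<2/\pi,\\[3pt]\tau_\omega+\min\big\{\tau_\alpha,\ (\tau_\alpha\tau_\beta)^{1/2}+(\tau_\alpha^2\tau_\omega)^{1/3}\big\}&\text{if }\nu=2/\pi,\\[3pt]\tau_\omega+\tau_\alpha&\text{if }2/\pi<\nu<1.\end{cases}$$
*In particular, for the torque model of [1], where $v_m=\infty$,*
$$\tau^*\asymp\min\Big\{\frac V\beta,\frac1{\sqrt\alpha}\Big\},\qquad\tau^*_{\rm set}\asymp\max\Big\{\frac V\beta,\frac1{\sqrt\alpha}\Big\},$$
*with absolute constants.*

*Proof.* We have $\tau_\omega\le\tau_0+\tau_1\le2\tau_\omega/(1-\nu)$ and
$$\frac2\pi-\nu+\frac{\tau_s^2}{\tau_\alpha^2}=\frac{\tau_\omega}{\tau_s}+\frac{\tau_\beta^2}{\tau_s^2}.$$

*Case 1:* $\nu<2/\pi$. The right side is at least $2/\pi-\nu$, so $\tau_s$ is at most a constant multiple of $\tau_\omega+\tau_\beta$. Theorem 9 gives the upper bound, and Lemmas 2 and 4 give the lower bound.

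*Case 2:* $\nu=2/\pi$. The equation becomes $1=\tau_\alpha^2\tau_\omega/\tau_s^3+\tau_\alpha^2\tau_\beta^2/\tau_s^4$. The larger of the two terms lies in $[1/2,1]$. Hence $\tau_s\asymp(\tau_\alpha^2\tau_\omega)^{1/3}+(\tau_\alpha\tau_\beta)^{1/2}$, and Theorem 9 applies.

*Case 3:* $\nu>2/\pi$. The left side must be positive, so $\tau_s\ge\tau_\alpha\sqrt{\nu-2/\pi}$, and Theorem 9 applies again.

The last statement is Case 1 with $\nu=0$, together with Theorem 10. ∎

**Remark.** For any fixed robot without a speed limit, $\tau^*_{\rm set}/\tau^*\to\infty$ both as $V\to0$ and as $V\to\infty$. The gain comes from spinning in the first limit and from driving in the second. It is available only after a start-up period. Indeed, if the drift is at most $V\tau$ for all commands and all $t\ge0$, then (9) holds at $t=0$ and gives $\tau\ge\max\{\tau_\alpha,\tau_\beta\}/2$.

**Remark.** The proof of Lemma 4, with $\omega\equiv0$, shows that a point mass with $|\ddot p|\le\beta$ has delay at least $\tau_\beta/32$. For $v_m=\infty$ and large $V$, the differential drive therefore does better than an omnidirectional vehicle with the same acceleration limit. This relies on the no-slip assumption, under which the ground supplies any lateral force.

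**Remark.** For $\nu>0$ we have $\tau_\alpha^2=\beta\tau_\omega\tau_\beta/(\alpha b\nu)$. Near $\nu=2/\pi$, the three expressions in Corollary 11 thus differ by large factors only if $\beta\gg\alpha b$. This describes a robot with large rotational inertia.

## 6. Control through Wheel Speeds

Suppose now that the wheel speeds can be set instantly. Following at a fixed distance is a known strategy for this model [2, 4]. Lemma 2 shows that varying the distance, spinning or using memory gains nothing.

**Theorem 12.** *For wheel speed inputs,*
$$\tau^*=\tau^*_{\rm set}=\frac b{\sqrt{v_m^2-V^2}}$$
*if $V<v_m$. Both are infinite if $V\ge v_m$.*

*Proof.* The lower bounds follow from Lemma 2. Let $V<v_m$ and $d>V\tau_0$. Then $W=v_m(1+b^2/d^2)^{-1/2}$ exceeds $V$. By (4), the look-ahead point $q$ can be given any velocity of modulus at most $W$.

This point starts at $q=d$. Give it the velocity $\mathbf v_d-(W-V)$ for a time $d/(W-V)$, and the velocity $\mathbf v_d$ afterwards. From then on $q=z$, so the drift equals $d$. This controller settles and has delay $d/V$. Letting $d$ decrease to $V\tau_0$ completes the proof. ∎

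## 7. Conclusion

We have determined, up to absolute constant factors, the least long-run delay with which a non-slipping differential drive robot with limited torques and speeds can imitate a holonomic robot. Coming to rest when the commands stop costs nothing with wheel speed inputs, but it can cost an unbounded factor with torque inputs. The constants in Theorem 9 are large and have not been optimized. The exact delay under torque limits, and the effect of limited traction, remain open.
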